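# The price of choosing the homogeneous partition online for piecewise constant mean-approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard and Carpentier studied how to spread $n$ noisy evaluations of a function over the cells of a regular grid so that the largest local quadratic error is small. Their grid is fixed in advance from the Hölder exponent $\alpha$. We determine what it costs to adapt the grid as well, against an oracle that picks the best regular grid and allocation for the function. For a fixed confidence $1-\delta\ge 7/8$ and large $n$, the optimal competitive ratio is of order $\sqrt{\log n\,\log(1/\delta)}$. The lower bound holds on every Hölder ball with $\alpha\le1$, under Gaussian noise. The upper bound holds for every bounded measurable function, under sub-Gaussian noise whose variance is bounded below. We also find a threshold on Hölder balls. If the learner explores by sampling uniformly in cubes of side at least $n^{-\tau}$, the ratio is polynomial in $n$ for $\tau<1/(2\alpha)$, and of order $\sqrt{\log n}$ otherwise. The sampling scheme of Maillard and Carpentier lies on the polynomial side.

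## 1 Setting and previous work

We want to approximate a measurable function $f:[0,1]^d\to[0,1]$ by a histogram, using $n$ sequentially chosen noisy evaluations. The loss is that of Maillard and Carpentier [2012], abbreviated MC below.

**Observed process.** A query at $x$ returns $f(x)+\mathrm{noise}(x)$. Given $x$, the noise is centered, independent of the past, and sub-Gaussian with variance proxy $1$. Its unknown variance satisfies $\sigma^2(x)\ge\sigma_0^2>0$.

**Partitions.** For an integer $m\ge1$, the grid $\mathcal G_m$ is the partition into $m^d$ cubes of side $1/m$. For a cube $R$ and $X$ uniform on $R$, write
$$V_R=\mathrm{Var}\,f(X),\qquad \sigma_R^2=\mathbb E\,\sigma^2(X),\qquad b_m=\max_{R\in\mathcal G_m}V_R .$$

**Pseudo-loss.** If each cell $R$ is estimated by the mean of $T_R$ uniform samples, the largest local quadratic risk is
$$\mathcal L(m,T)=\max_{R\in\mathcal G_m}\Big\{V_R+\frac{V_R+\sigma_R^2}{T_R}\Big\}.\tag{1}$$
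The oracle loss $\mathcal L_n^*$ is the minimum of (1) over all $m$ and all allocations with $\sum_RT_R\le n$.

**Learners.** A learner makes *exploration queries*, and then outputs a grid $\hat m$ and an allocation $\hat T$ of its remaining budget. Its *price* is $\mathcal L(\hat m,\hat T)/\mathcal L_n^*$.

Our algorithm uses $n$ queries in total. Our lower bounds allow $n$ exploration queries in addition to an allocation of size $n$. They therefore also cover learners that reuse their exploration samples and are judged by (1).

### Previous work

Allocation among finitely many arms of unknown variances was studied by Antos et al. [2010] and Carpentier et al. [2011]. Recent lower bounds are due to Aznag et al. [2026].

MC replace the arms by cells. Their oracle adapts its allocation to $f$, but its number of cells is only minimax over a known Hölder class. On a constant function, such a grid has a price of order $n^{d/(2\alpha+d)}$. MC list the knowledge of $\alpha$ as a limitation, and suggest estimating it under an additional assumption on $f$. We ask how far one can go in adapting the grid to $f$ itself.

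Partition selection has been studied for other criteria. Arlot [2008] treats the integrated error in the batch setting, and Carpentier and Munos [2012, 2013] treat stratified integration. In those problems, refining a partition never increases the approximation term. In (1) it can, and this drives our lower bounds. For pointwise error, adaptation costs a logarithmic factor [Lepski, 1990], and Bull [2013] studies the gains from active designs. These results concern losses that do not depend on the selected partition. We know of no earlier upper or lower bound on the price for (1).

We borrow several tools:

- Our cell test combines Levin's strategy of spreading work over scales [Levin, 1987] with sequential thresholding [Malloy and Nowak, 2014]. A related problem, finding a rare biased coin, is studied by Jamieson et al. [2016].
- Tests are combined by median elimination [Even-Dar et al., 2006].
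- Non-nested grids are handled through Gallagher's proof of the large sieve [Gallagher, 1967].
- The second stage of our algorithm is in the spirit of Lepski's rule.
- The lower bounds use the classical mixture method [Tsybakov, 2009].

**Outline.** Section 2 studies the pseudo-loss across grids and builds the hard instances. Section 3 describes the algorithm. Section 4 states and discusses the three theorems. The proofs are in the appendix.

## 2 The pseudo-loss across partitions

### 2.1 Only the grid matters, up to constants

Let $\mathcal E(m)=b_m+m^d/n$ and $\mathcal E^*=\min_m\mathcal E(m)$. Some cell receives at most $n/m^d$ samples, and $V_R+\sigma_R^2\le5/4$. Hence
$$\mathcal L(m,T)\ge\tfrac12\sigma_0^2\,\mathcal E(m)\ \text{ for all }T,\qquad \mathcal L(m,T)\le5\,\mathcal E(m)\ \text{ if }T_R=\lfloor n/(2m^d)\rfloor\ge1 .\tag{2}$$
For $n\ge4$ we have $\mathcal E^*\le\mathcal E(1)\le1/2$, so the second bound applies to a minimizer. Thus $\frac12\sigma_0^2\mathcal E^*\le\mathcal L_n^*\le5\mathcal E^*$.

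Since the mean minimizes the quadratic error, we also have
$$V_R\le\frac{|W|}{|R|}V_W\ \text{ for cubes }R\subset W,\qquad\text{hence}\qquad b_{km}\le k^db_m .\tag{3}$$
The factor $k^d$ can occur. A perturbation confined to one small cell may be invisible on a coarse grid and ruin a fine one.

### 2.2 Two functions with incompatible oracles

Fix $\rho\ge8$ and an integer $q$ with $q^d\ge\rho$, and let $w=q^d/n$. Write $\|t\|$ for the distance from $t$ to the nearest integer. Consider the smoothed square wave
$$f_0(x)=\tfrac12+\sqrt{\rho w}\,\chi(qx_1),\qquad \chi(t)=(-1)^{\lfloor t\rfloor}\min(1,\rho\|t\|).$$

Take a cell $S\in\mathcal G_q$ and cut it into $k^d$ equal *micro-cubes*, with $k\ge2\rho^{1/d}$. Fix a nonzero Lipschitz function $\varphi:[0,1]^d\to[0,1]$ supported in $[3/8,5/8]^d$. Let $\varphi_i$ be its rescaled copy on micro-cube $i$. We use perturbations
$$g=\sum_ia_i\varphi_i,\qquad v_g=\frac1{|S|}\int_Sg^2 .$$

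**Lemma 1.** *Let $\mathcal M=\{m:\ q/2<m\le\rho^{1/d}q\}$.*

*(a) For $f=f_0$, we have $8^{-d}w\le\mathcal E^*\le3w$, and $\mathcal E(m)\ge\rho w/64$ for all $m\notin\mathcal M$.*

*(b) For $f=f_0+g$ with $8\cdot5^d\rho w\le v_g\le\rho^2w$, we have $8^{-d}w\le\mathcal E^*\le5\rho w$, and $\mathcal E(m)\ge v_g/(8\cdot5^d)$ for all $m\in\mathcal M$.*

Thus a learner that cannot detect a perturbation with $v_g\asymp\rho^2w$ pays a price of order $\rho$. We will hide one with $\rho^2\asymp\log n$, by keeping its sparsity unknown.

## 3 An online algorithm for choosing the partition

### 3.1 Conventions

We write $\Lambda=\log n$ and $D=\Lambda^2$, and take $n$ large. Unless stated otherwise, constants depend only on $d$, including those hidden in $\lesssim$. This section only needs the noise to be sub-Gaussian with variance proxy $2$. Every test uses fresh queries, so its guarantees hold conditionally on the past.

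*Class $j$* consists of the grids with $2^j\le m<2^{j+1}$. We set
$$w_j=2^{jd}/n,\qquad \beta_j=\min_{m\text{ in class }j}b_m .$$

### 3.2 Testing the approximation error on a cell

A test either *rings* or stays *silent*. We use one test that works for every $f$, and a much cheaper one that works when $f$ is close to some histogram.

**Lemma 2.** *There is a constant $A\ge1$ with the following property. For every cube $R$ of side $s$ and every level $\ell\ge1/n$, there are two tests, each ringing with probability at most $0.1$ if $V_R\le\ell$.*

- *The **full test** uses $\lesssim\Lambda/\ell$ queries. It rings with probability at least $0.9$ if $V_R\ge A\ell$.*
- *The **quick test** uses $\lesssim(\log\Lambda)/\ell$ queries. It rings with probability at least $0.9$ if, for some integer $m'\le D/s$, the number $\Delta=(1+2/(m's))^d\,b_{m'}$ satisfies $\Delta\le D\ell$ and $V_R\ge A(\ell+\Delta)$.*

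The quick test does not need to know $m'$.

Median elimination [Even-Dar et al., 2006] takes $N$ coins and $\eta\le1/4$, and makes $O(N\log(1/\eta))$ tosses. With probability at least $1-\eta$, it returns a coin whose success probability is within $0.1$ of the largest.

We apply it, with error $\eta/2$, to the tests of a family $\mathcal F$ of cubes. We then take a majority vote over $O(\log(1/\eta))$ new runs of the winner. This defines the calls $\mathrm{Full}(\mathcal F,\ell,\eta)$ and $\mathrm{Quick}(\mathcal F,\ell,\eta)$, each made of $\lesssim|\mathcal F|\log(1/\eta)$ runs.

A call is *incorrect* if it rings although $V_R\le\ell$ for all $R\in\mathcal F$, or stays silent although some cube satisfies the corresponding ringing condition of Lemma 2. Each call is incorrect with probability at most $\eta$.

### 3.3 Searching among non-nested grids

Class $j$ contains $2^j$ grids, and $b_m$ can vary wildly between neighbors. Nevertheless, the whole class can be searched at nearly the cost of testing one grid.

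**Proposition 1.** *Let $2^{jd}\le n$, $\ell\ge1/n$ and $\eta\le1/4$. There is a procedure $\mathrm{Search}(j,\ell,\eta)$ that returns a grid of class $j$ or nothing, and uses*
$$\lesssim 2^{jd}(\log\Lambda)^2\log^2(1/\eta)/\ell$$
*queries. With probability at least $1-\eta$:*

*(S1) If $\beta_j\le\ell$, it returns a grid.*

*(S2) If it returns $m$, then $b_m\lesssim\ell+\Delta$ for every $m'\le Dm$ such that $\Delta=(1+2m/m')^d\,b_{m'}\le D\ell$.*

The reason is that many candidate grids can share an approximate boundary only on a small set. Outside this set, any large variation of $f$ rules out a fixed fraction of the candidates.

### 3.4 The algorithm

Let $\rho=\sqrt{\log n\,\log(1/\delta)}$. The constants $K,K_1,K_2\ge1$ are fixed in Appendix E.

> **Algorithm 1.** Input: $n,\delta$.
>
> **Stage 1.** Set $j=0$, $\ell=1$, $m_1=1$. While $z=K\rho^2w_j/\ell\le1$:
> - Call $\mathrm{Search}(j,\ell,\delta z/16)$.
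> - If it returns $m$ and $\mathrm{Full}(\mathcal G_m,K_1\ell,\delta z/16)$ is silent, set $m_1=m$ and halve $\ell$. Otherwise increase $j$ by one.
>
> Let $(j_0,U)$ be the final value of $(j,\ell)$.
>
> **Stage 2.** For $j=j_0,j_0+1,\dots$ with $w_j\le\rho w_{j_0}$, call $\mathrm{Search}(j,2^d\rho w_j,\delta/\Lambda)$. Stop at the first returned grid, $m_2$.
>
> **Stage 3.** If $m_2$ exists and $\mathrm{Full}(\mathcal G_{m_2},K_2\rho U,\delta/4)$ is silent, set $\hat m=m_2$. Otherwise set $\hat m=m_1$. Allocate $\lfloor n/(2\hat m^d)\rfloor$ samples to each cell.

Stage 1 alone guarantees a price of order $\rho^2$. Stage 2 tries finer grids that cannot be fully certified, and Stage 3 limits the damage they can cause.

## 4 The price of the partition and discussion

The first theorem limits every learner, including those that choose each query point freely.

**Theorem 1 (Lower bound).** *Let $\alpha\in(0,1]$, $L>0$ and $0<\zeta<d/(2\alpha+d)$, and let the noise be standard Gaussian. There is $c=c(\alpha,d,\zeta)>0$ such that the following holds for every $\delta\in(0,1/8]$ and all large enough $n$. For every learner, there is an $(L,\alpha)$-Hölder function with $\mathcal L_n^*=n^{\zeta-1+o(1)}$ such that, with probability larger than $\delta$,*
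$$\mathcal L(\hat m,\hat T)\ge c\sqrt{\log n\,\log(1/\delta)}\ \mathcal L_n^* .$$

**Theorem 2 (Matching upper bound).** *Let $\delta\in(0,1/8]$ and $n\ge n_0(\delta,d)$. For every measurable $f:[0,1]^d\to[0,1]$ and every noise as in Section 1, Algorithm 1 uses at most $n$ queries. With probability at least $1-\delta$,*
$$\mathcal L(\hat m,\hat T)\le C(d)\,\sigma_0^{-2}\sqrt{\log n\,\log(1/\delta)}\ \mathcal L_n^* .$$

Algorithm 1 queries the same point many times, which MC's protocol does not allow. Say that a learner has *resolution $\tau\ge0$* if each exploration query is drawn uniformly from a cube of side at least $n^{-\tau}$. The learner chooses this cube from the past and observes the point drawn.

**Theorem 3 (Resolution threshold).** *Let $\alpha\in(0,1]$ and $L>0$.*

*(i) Let $\tau<1/(2\alpha)$, let the noise be standard Gaussian, and let $n$ be large enough. For every learner of resolution $\tau$, there is an $(L,\alpha)$-Hölder function on which its price is at least $c(d)\,n^{(1-2\alpha\tau)/20}$ with probability at least $1/3$.*

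*(ii) If $\tau\ge1/(2\alpha)$, some learner of resolution $\tau$ satisfies Theorem 2 on $(L,\alpha)$-Hölder functions, with a constant $C(d,L)$.*

**How far the adaptivity can be pushed.** MC's guarantee compares the learner with an oracle on a prescribed grid. By Theorem 1, no constant-factor guarantee survives once the oracle also fits the grid to $f$. This is so even when $\alpha$, $L$ and the noise are known. It happens at every polynomial oracle rate strictly between the parametric and minimax rates.

Theorem 2 shows that the obstruction is no larger than this. In particular, Algorithm 1 attains the rate $n^{-2\alpha/(2\alpha+d)}$ up to the same factor, without knowing $\alpha$ and without assuming that $f$ attains its exponent.

**The role of the sub-regions.** With a constant number of sub-regions per cell, MC sample uniformly in cubes of side of order $n^{-1/(2\alpha+d)}$. Since $1/(2\alpha+d)<1/(2\alpha)$, every learner that explores with such samples pays a polynomial price, whatever its rule for choosing cells and grid. The polynomial price disappears when there are about $n^{d/(2\alpha)}$ sub-regions that can be sampled individually.

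**Limitations.** The bounds match up to constants, for fixed $\delta$ and large $n$. The exponent in Theorem 3(i) is not optimized. The results rely on the fact that (1) averages the error over the cells of the selected grid, and they say nothing about integrated or uniform loss.

**Conclusion and future work.** For the worst-cell pseudo-loss, choosing the homogeneous partition online costs a factor of order $\sqrt{\log n}$, provided that the learner can nearly replicate its queries. The exact polynomial price below the resolution threshold remains open, as does the price for non-homogeneous partitions.

## A Preliminary results

**Proof of Lemma 1.**

**Step 1. Coarse grids.** Let $m\le q/2$, and let $R$ be the cell of $\mathcal G_m$ at the origin. The interval $[0,q/m]$ contains at least $q/(4m)$ periods of $\chi$. So $f_0$ takes each of the values $\frac12\pm\sqrt{\rho w}$ on a fraction at least $(1-2/\rho)/4\ge3/16$ of $R$.

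The support of $g$ covers a fraction at most $8^{-d}$ of $R$. In both (a) and (b), $f$ therefore takes each of these values on a fraction at least $1/16$. The formula $V_R=\frac12\mathbb E(f(X)-f(X'))^2$, for independent uniform $X,X'$, gives $b_m\ge\rho w/64$.

For $m>q/2$ we have $m^d/n\ge2^{-d}w$. Hence $\mathcal E^*\ge8^{-d}w$ in both cases.

**Step 2. The function $f_0$.** On each cell of $\mathcal G_q$, $f_0$ differs from a constant only on a fraction $2/\rho$, and by at most $\sqrt{\rho w}$. Thus $\mathcal E(q)\le3w$. If $m>\rho^{1/d}q$, then $m^d/n>\rho w$. This proves (a).

**Step 3. The function $f_0+g$.** First, $\mathcal E(1)\le2\rho w+2v_g/q^d+1/n\le5\rho w$.

Now let $m\in\mathcal M$. The cells of $\mathcal G_m$ meeting $S$ have total volume at most $5^d|S|$. On one of them, $R$, the mean of $g^2$ is at least $5^{-d}v_g$.

Micro-cubes have side at most $1/(2m)$, so those meeting $R$ have total volume at most $2^d|R|$. Hence $g$ vanishes on at least half of $R$. By Cauchy–Schwarz, its variance on $R$ is at least $v_g/(2\cdot5^d)\ge4\rho w$. The variance of $f_0$ on $R$ is at most $\rho w$. The triangle inequality for standard deviations gives $V_R\ge v_g/(8\cdot5^d)$. $\square$

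A function bounded by $a$, with Lipschitz constant $as$, is $(2as^\alpha,\alpha)$-Hölder. So the Hölder constant of $f_0+g$, and also $\|f_0+g-\frac12\|_\infty$, is
$$\lesssim\sqrt{\rho w}\,(\rho q)^\alpha+\max_i|a_i|\,(qk)^\alpha .\tag{4}$$

## B Lower bounds

We may assume that the learner makes exactly $n$ exploration queries $(X_t,Y_t)$. Let $\mathbb P_0$ be the law of its history under $f_0$. Write $\xi_t=Y_t-f_0(X_t)$, and let $T_i$ be the number of queries in micro-cube $i$.

### B.1 Information about a sparse perturbation

**Lemma 3.** *Let $a>0$ and $0<\lambda\le1/2$. Let $\mathbb Q$ be the law of the history when the $a_i$ are independent, equal to $a$ with probability $\lambda$ and to $0$ otherwise. Then*
$$\mathrm{KL}(\mathbb P_0,\mathbb Q)\lesssim\sum_i\mathbb E_0\big[\lambda^2a^2T_i+\lambda\min(1,a^2T_i)^2\big].$$

The square in the last term is essential. It implies that a micro-cube visited $T$ times is efficiently used only against amplitudes near $T^{-1/2}$.

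*Proof.* The $\varphi_i$ have disjoint supports, so $d\mathbb Q/d\mathbb P_0=\prod_i(1-\lambda+\lambda Z_i)$, where
$$Z_i=\exp\sum_t\big(a\varphi_i(X_t)\xi_t-\tfrac12a^2\varphi_i(X_t)^2\big).$$
Fix $i$ and drop it from the notation. Let $x=a\sum\varphi(X_t)\xi_t$ and $u=a^2\sum\varphi(X_t)^2$, where the sums run over at most the first $\lfloor a^{-2}\rfloor$ visits to the micro-cube. Put $Z'=e^{x-u/2}$. Then $u\le\min(1,a^2T)$, and $Z=Z'$ unless $a^2T>1$. Since $Z\ge0$,
$$-\log(1-\lambda+\lambda Z)\le-\log(1+\lambda(Z'-1))+2\lambda Z'\,\mathbb 1\{a^2T>1\}.$$
We have $\mathbb E_0Z'=1$, and $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. So the micro-cube contributes at most
$$\lambda^2\,\mathbb E_0(Z'-1)^2+2\lambda\,\mathbb E_0\big[Z'\mathbb 1\{a^2T>1\}\big].\tag{5}$$

Let $\Gamma=\cosh(2x)-1-2x^2$, which is integrable and satisfies $\Gamma\ge\frac23x^4$. The Gaussian martingale identities give $\mathbb E_0[\cosh(2x)e^{-2u}]=1$ and $\mathbb E_0x^2=\mathbb E_0u$. Moreover,
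$$\cosh(2x)e^{-2u}\ge(1+2x^2)(1-2u)+e^{-2}\Gamma .$$
Taking expectations and applying Cauchy–Schwarz,
$$\mathbb E_0\Gamma\le4e^2\,\mathbb E_0[ux^2]\lesssim(\mathbb E_0u^2)^{1/2}(\mathbb E_0\Gamma)^{1/2}.$$
Hence $\mathbb E_0\Gamma\lesssim\mathbb E_0u^2$.

Separating the cases $x\le1$ and $x>1$ shows that $Z'\lesssim1+\Gamma$ and $(Z'-1)^2\lesssim x^2+u^2+\Gamma$. The first expectation in (5) is therefore $\lesssim\mathbb E_0u\le a^2\mathbb E_0T$. The second is $\lesssim\mathbb P_0(a^2T>1)+\mathbb E_0u^2\le2\,\mathbb E_0\min(1,a^2T)^2$. $\square$

### B.2 Proof of Theorem 1

**Step 1. Parameters.** Let $\varepsilon=\frac18(1-\zeta(1+2\alpha/d))>0$, and set
$$\rho=\sqrt{\log n\log(1/\delta)},\quad q=\lceil n^{\zeta/d}\rceil,\quad k=\lceil n^{2\varepsilon}\rceil,\quad J=\lfloor\varepsilon\log_2n\rfloor,\quad v=c_1\rho^2w,$$
with $c_1\le1$ to be chosen. Pick a cell $S\in\mathcal G_q$ whose expected number of queries under $\mathbb P_0$ is at most $n/q^d=1/w$.

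For $1\le j\le J$, let $\mathbb Q_j$ be the mixture of Lemma 3 with $\lambda=2^{-j}$ and $a^2=2^jv$. The bound (4) is at most $n^{-4\varepsilon+5\varepsilon/2+o(1)}$. For large $n$, all the functions involved are thus $(L,\alpha)$-Hölder with values in $[0,1]$.

**Step 2. Some sparsity level is neglected.** For every $T>0$,
$$\sum_{j=1}^J\Big[2^{-j}vT+2^{-j}\min(1,2^jvT)^2\Big]\le vT+vT\sum_{j=1}^J\min\Big(2^jvT,\frac1{2^jvT}\Big)\le5vT .$$
Lemma 3 then gives $\sum_j\mathrm{KL}(\mathbb P_0,\mathbb Q_j)\lesssim v/w=c_1\rho^2$. Taking $c_1$ to be a small multiple of $\varepsilon$, we find $j$ with $\mathrm{KL}(\mathbb P_0,\mathbb Q_j)\le\frac1{10}\log(1/\delta)$.

**Step 3. Conclusion.** The Bretagnolle–Huber inequality states that $\mathbb P(F^c)+\mathbb Q(F)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ for every event $F$ [Tsybakov, 2009]. Since $\delta\le1/8$, it gives
$$\mathbb P_0(\hat m\notin\mathcal M)+\mathbb Q_j(\hat m\in\mathcal M)\ge\tfrac12\delta^{1/10}\ge3\delta .$$
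If the first probability exceeds $\delta$, we conclude by Lemma 1(a) and (2).

Otherwise the second is at least $2\delta$. The number of nonzero $a_i$ is binomial with mean at least $n^\varepsilon$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\tfrac12\|\varphi\|_2^2\,v\le v_g\le\tfrac32\|\varphi\|_2^2\,v .$$
For large $n$, some such $g$ therefore makes $\hat m\in\mathcal M$ with probability larger than $\delta$. Lemma 1(b) applies, since $\|\varphi\|_2^2\le1/4$ and $\rho\to\infty$. With (2), it gives a price $\gtrsim c_1\rho$.

In both cases $w\lesssim\mathcal L_n^*\lesssim\rho w$, so $\mathcal L_n^*=n^{\zeta-1+o(1)}$. $\square$

### B.3 Proof of Theorem 3(i)

Take any cell $S$, and set
$$\rho=n^{(1-2\alpha\tau)/20},\qquad q=\lceil\rho^{1/d}\rceil,\qquad k=\lceil n^\tau\rho^7\rceil,\qquad a^2=\rho^2w\lesssim\rho^3/n .$$
Let $\mathbb Q$ be the mixture in which $a_i=\pm a$ with independent fair signs. Then $v_g=\|\varphi\|_2^2\rho^2w$. The bound (4) is $\lesssim\rho^{19/2}n^{\alpha\tau-1/2}=\rho^{-1/2}$, so the functions are admissible for large $n$.

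Let $\Xi_{i,t}=\sum_{s<t}\varphi_i(X_s)\xi_s$. Suppose that $X_t$ falls in micro-cube $i$, and put $b=a\varphi_i(X_t)$. Under $\mathbb Q$, the posterior mean of the $i$th sign is $\mu=\tanh(a\Xi_{i,t})$. The conditional likelihood ratio of $\xi_t$ is thus $e^{-b^2/2}\cosh(b\xi_t)(1+\mu\tanh(b\xi_t))$. By symmetry, for standard Gaussian $\xi$, the conditional divergence is
$$\frac{b^2}2-\mathbb E\log\cosh(b\xi)-\frac12\mathbb E\log\big(1-\mu^2\tanh^2(b\xi)\big)\le\frac{b^4}4+\frac{\mu^2b^2}2\le a^4(1+\Xi_{i,t}^2).$$
Here we used $y^2/2-y^4/12\le\log\cosh y\le y^2/2$, and $-\log(1-\mu^2r)\le-\mu^2\log(1-r)$ for $0\le r<1$. Queries outside $S$ contribute nothing.

Given the past, $X_t$ hits any given micro-cube with probability at most $(n^\tau/(qk))^d\le\rho^{-7}$. Also $\mathbb E_0\sum_i\Xi_{i,t}^2\le n$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0,\mathbb Q)\le a^4(n+n^2\rho^{-7})\lesssim\rho^6/n+1/\rho\to0 .$$
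By Pinsker's inequality, either $\mathbb P_0(\hat m\notin\mathcal M)$ or $\mathbb Q(\hat m\in\mathcal M)$ is at least $1/3$ for large $n$. Lemma 1 and (2) give a price $\gtrsim\rho$. $\square$

## C The two tests

**Lemma 4.** *Let $G$ be a random variable with $G^2\le2$. Suppose that we can draw independent hidden copies of $G$, and observe each repeatedly through centered, conditionally independent noises of variance proxy $8$. Let $\ell>0$ and $H=2^h\ge2$. There is a test using $\lesssim(\log H)/\ell$ observations that rings*

- *with probability at most $0.1$ if $\mathbb EG^2\le2\ell$;*
- *with probability at least $0.9$ if $\mathbb E\min(G^2,H\ell)\ge C_0\ell$, where $C_0=5201$.*

*Proof.* For each $k\in\{0,\dots,h\}$ with $t_k=2^k\ell\le2$, draw $2^k$ copies. Submit each copy to rounds $r=1,\dots,k+1$.

Round $r$ averages $\lesssim r/t_k$ fresh observations, enough for the error to be smaller than $\sqrt{t_k}/4$ with probability at least $1-8^{-r}$. The copy is discarded if this average has absolute value below $\sqrt{t_k}/2$. Let $N$ be the total number of copies that survive all their rounds.

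Suppose that $\mathbb EG^2\le2\ell$. Call a copy *large* if $G^2>t_k/16$. The expected number of large copies is at most
$$\sum_k2^k\,\mathbb P(G^2>2^k\ell/16)\le32\,\mathbb EG^2/\ell\le64 ,$$
and each costs $\lesssim(k+1)^2/t_k\lesssim1/\ell$ observations. Any other copy passes round $r$ with probability at most $8^{-r}$, so its expected cost is $\lesssim1/t_k$. Hence $\mathbb EN\le64+\sum_k2^k8^{-k-1}\le65$, and the expected total cost is at most $C(h+1)/\ell$ for a numerical $C$.

The test rings if $N\ge1300$. It also stops and rings if its cost is about to exceed $20C(h+1)/\ell$. The first claim follows from two applications of Markov's inequality.

For the second claim we may ignore the early stop, which only causes ringing. A copy with $G^2\ge t_k$ survives with probability at least $1/2$. The omitted values of $k$ have $\mathbb P(G^2\ge t_k)=0$. Therefore
$$\mathbb EN\ge\frac12\sum_{k=0}^h2^k\,\mathbb P(G^2\ge2^k\ell)\ge\frac12\Big(\frac{\mathbb E\min(G^2,H\ell)}\ell-1\Big)\ge2600 .$$
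As $N$ is a sum of independent Bernoulli variables, Chebyshev's inequality concludes. $\square$

**Proof of Lemma 2.**

**Step 1. Construction.** Rescale $R$ to the unit cube. Let $\psi$ be the probability density on $[0,1]$ proportional to $1/(\min(y,1-y)+1/n)$. The proportionality factor is at least $1/(2\Lambda)$. Put $p(x)=\frac12+\frac12\prod_i\psi(x_i)$, and
$$G=\frac{f(X)-f(X')}{\sqrt{p(X)}},$$
where $X$ has density $p$ and $X'$ is uniform and independent of $X$. Then $G^2\le2$ and $\mathbb EG^2=2V_R$. Querying both points gives an observation of $G$ with variance proxy at most $8$.

The full test is Lemma 4 with $2n\le H<4n$, for which the truncation has no effect. For the quick test, let $H'=2(4D\Lambda)^d$ and take $H'D^2\le H<2H'D^2$, so that $\log H\lesssim\log\Lambda$. It remains to show that its ringing condition implies $\Psi:=\mathbb E\min(G^2,H\ell)\ge C_0\ell$.

**Step 2. Every relevant piece has enough mass.** The grid $\mathcal G_{m'}$ cuts $R$ into boxes $Q$. Each side $I$ of a box either contains an endpoint of $[0,1]$ or has length at least $1/D$.

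Call a box *thin* if one of its sides is shorter than $1/n$. Thin boxes lie within $1/n$ of the boundary, so their total volume is at most $2d/n\le2d\ell$.

For any other box, both kinds of side satisfy $\psi\ge1/(4D\Lambda|I|)$ on $I$. Thus $p\ge1/(H'|Q|)$ on $Q$.

**Step 3. Comparison.** Let $c_Q$ be the mean of $f$ on the cell of $\mathcal G_{m'}$ containing $Q$. These cells have total rescaled volume at most $(1+2/(m's))^d$, so $\sum_Q\int_Q(f-c_Q)^2\le\Delta$.

Let $c$ be a median of $f$ on $R$, and let $\Sigma=\sum_{Q\text{ not thin}}|Q|(c_Q-c)^2$. Then
$$V_R\le\int(f-c)^2\le2\Sigma+2\Delta+2d\ell .\tag{6}$$

For each $x$, we have $|f(x)-f(X')|\ge|f(x)-c|$ with probability at least $1/2$. Also, for every $t\ge0$,
$$\min((f-c)^2,t)\ge\tfrac12\min((c_Q-c)^2,t)-(f-c_Q)^2.$$
Using this with $t=D^2\ell/|Q|$ on each box that is not thin,
$$2\Psi\ge\int\min\big((f-c)^2,H\ell p\big)\ge\tfrac12\min(\Sigma,D^2\ell)-\Delta .$$
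If $V_R\ge A(\ell+\Delta)$ with $A$ large enough, (6) gives $\Sigma\ge4C_0\ell+2\Delta$. Since $\Delta\le D\ell$, we also have $D^2\ell\ge4C_0\ell+2\Delta$ for large $n$. Hence $\Psi\ge C_0\ell$. $\square$

## D Searching a class of grids

Let $M=2^j\ge2$. A *window* is a product of $d$ intervals of the form $[i/M,(i+2)/M]$, with $0\le i\le M-2$.

Every cell $R$ of a grid of class $j$ lies in a window $W$, and then $V_R\le4^dV_W$ by (3). A window overlaps at most $5^d$ cells of such a grid $\mathcal G_m$. Let $b_m(W)$ be the largest variance among these cells.

**Lemma 5.** *There is a constant $B\ge1$ with the following property. For each nonempty subset $\mathcal V$ of class $j$, there is a set $\mathrm{Exc}(\mathcal V)$ of $\lesssim M^d/|\mathcal V|$ windows, not depending on $f$, such that for $W\notin\mathrm{Exc}(\mathcal V)$ and $t>0$:*

*if $b_m(W)\le t$ for at least three quarters of the $m\in\mathcal V$, then $V_W\le Bt$.*

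*Proof.* **Step 1. Few windows contain a popular boundary.** Let $\nu=32d$ and $\theta=1/(6\nu)$. The Fejér kernel
$$F(y)=\frac1\nu\Big|\sum_{k=0}^{\nu-1}e^{2\pi iky}\Big|^2=\sum_{|k|<\nu}\Big(1-\frac{|k|}\nu\Big)e^{2\pi iky}$$
is nonnegative, and is at least $\nu/4$ when $\|y\|\le\theta$.

Let $u(y)=|\mathcal V|^{-1}\sum_{m\in\mathcal V}(F(my)-1)$. Orthogonality, applied for each $k\neq0$ separately, gives $\|u\|_2\le2\nu|\mathcal V|^{-1/2}$. As $u$ has degree below $2\nu M$, we also have $\|u'\|_2\lesssim M\|u\|_2$.

On an interval $I$ of length $2/M$,
$$\sup_Iu^2\le\frac M2\int_Iu^2+2\int_I|uu'|.$$
The intervals defining the windows cover almost every point at most twice, so $\sum_I\sup_Iu^2\lesssim M/|\mathcal V|$. Declare a window exceptional if $\sup_Iu>1$ on one of its sides. There are $\lesssim M^d/|\mathcal V|$ such windows.

**Step 2. Close points usually share a cell.** Let $W$ be non-exceptional. For each coordinate $x_i$ of a point of $W$, the fraction of $m\in\mathcal V$ with $\|mx_i\|\le\theta$ is at most $8/\nu=1/(4d)$.

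Call $x,x'\in W$ *close* if $|x-x'|_\infty\le\theta/(2M)$. If $\mathcal G_m$ separates two close points, then $\|mx_i\|\le\theta$ for some $i$. So at most a quarter of the grids separate them. At least half of the grids therefore keep them together and satisfy $b_m(W)\le t$. Summing $\iint_{R^2}(f(x)-f(x'))^2=2|R|^2V_R$ over the cells overlapping $W$ of all grids with $b_m(W)\le t$, we get
$$\iint_{\text{close}}(f(x)-f(x'))^2\,dx\,dx'\le4\cdot5^dM^{-2d}\,t .$$

**Step 3. Chaining.** For $x,x'\in W$, put $r=\lceil4/\theta\rceil$ and $z_k=x+\frac kr(x'-x)$. Consecutive points are close. The linear map $(x,x')\mapsto(z_k,z_{k+1})$ has determinant $r^{-d}$. By Cauchy–Schwarz and a change of variables,
$$2|W|^2V_W\le r^{d+2}\iint_{\text{close}}(f(x)-f(x'))^2\,dx\,dx' .$$
Since $|W|=(2/M)^d$, the lemma follows. $\square$

**Proof of Proposition 1.** We first build an *attempt* that, if $\beta_j\le\ell$, outputs a grid with $b_m\le A_2\ell$ with probability at least $1/2$, for a constant $A_2\ge1$. For $j=0$ it outputs $m=1$.

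Let $j\ge1$. In Steps 1–3, assume that some $m^\circ$ of class $j$ has $b_{m^\circ}\le\ell$. Apply Lemma 2 with $m'=m^\circ$, and put $A_1=A(1+5^d)$. On windows and on cells of class $j$, the quick test at any level $\ell'\ge\ell$ then has its ringing condition satisfied whenever $V_R\ge A_1\ell'$. Set $\ell_1=BA_1\ell$ and $\ell_2=A_1\ell_1$.

**Step 1. The attempt.** Start with $\mathcal V$ equal to class $j$ and an empty set $\mathcal D$ of deferred windows. Visit each window $W$ once, in a fixed order.

1. If $W\in\mathrm{Exc}(\mathcal V)$, add $W$ to $\mathcal D$ and move on.
2. Otherwise *screen* it with $\mathrm{Quick}(\{W\},\ell_2,\Lambda^{-2})$. If this rings, *confirm* with $\mathrm{Quick}(\{W\},\ell_1,1/(100M^d))$.
3. If both ring, add $W$ to $\mathcal D$ and perform an *elimination*. In the $t$th elimination, for each $m\in\mathcal V$, call Quick on the cells of $\mathcal G_m$ overlapping $W$, with level $\ell$ and error $2^{-t}/100$. Remove from $\mathcal V$ the grids that ring.

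At the end, associate a coin with each $m\in\mathcal V$. The coin succeeds if Quick, with level $\ell$ and error $0.1$, is silent on the cells of $\mathcal G_m$ overlapping a window of $\mathcal D$. Output the winner of median elimination with error $0.05$. If $\mathcal D$ is empty, output any remaining grid.

**Step 2. Correctness.** Let $t_0=\lfloor\log M/\log(8/7)\rfloor\lesssim\Lambda$. Call $W$ *rough* if $V_W\ge A_1\ell_2$. By union bounds and Markov's inequality, the following hold together with probability at least $0.9-O(1/\Lambda)$:

- (a) All confirmations are correct.
- (b) In every elimination, the call for $m^\circ$ is correct, and at most $|\mathcal V|/8$ calls are incorrect.
- (c) None of the first $t_0+1$ screenings of rough windows is silent.
- (d) At most $M^d/\Lambda$ windows with $V_W\le\ell_2$ ring at screening.

We work on this event. A window that triggers an elimination has $V_W>BA_1\ell$ by (a). By Lemma 5, more than a quarter of the current grids have $b_m(W)>A_1\ell$. By (b), at least an eighth of $\mathcal V$ is removed, and $m^\circ$ stays. Hence there are at most $t_0$ eliminations.

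By (a), any window with $V_W>\ell_2$ that rings at screening triggers an elimination. By (c), at most $t_0$ rough windows are therefore screened, and all of them enter $\mathcal D$. Windows that are not screened also enter $\mathcal D$. So no window outside $\mathcal D$ is rough.

The coin of $m^\circ$ succeeds with probability at least $0.9$. With probability at least $0.95$, the winner's coin succeeds with probability at least $0.8$. In that case, all its cells overlapping $\mathcal D$ have variance below $A_1\ell$. Its other cells lie in windows that are not rough, so their variance is at most $4^dA_1\ell_2$. We can thus take $A_2=4^dA_1^3B$.

**Step 3. Cost.** On the same event, we count runs of the quick test.

- Screenings use $\lesssim M^d\log\Lambda$ runs.
- Confirmations use $\lesssim(M^d/\Lambda+t_0)\log M\lesssim M^d$ runs.
- Eliminations use $\lesssim\sum_tM(7/8)^{t-1}t\lesssim M$ runs.

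Let $\mathcal V_0,\dots,\mathcal V_t$ be the successive candidate sets. Their sizes decrease geometrically, so
$$|\mathcal D|\le t+\sum_{s\le t}|\mathrm{Exc}(\mathcal V_s)|\lesssim t+M^d/|\mathcal V_t| .$$
The final selection thus uses $\lesssim|\mathcal V_t||\mathcal D|\lesssim tM(7/8)^t+M^d\lesssim M^d$ runs.

In total, the attempt uses $\lesssim M^d(\log\Lambda)^2/\ell$ queries. We abort it if it would exceed this bound, or if $\mathcal V$ becomes empty. The cost bound then holds for every $f$, and the success probability is still at least $1/2$ when $\beta_j\le\ell$.

**Step 4. Certification.** Search makes $r=\lceil\log_2(2/\eta)\rceil$ attempts. It checks each output $m$ with $\mathrm{Quick}(\mathcal G_m,A_2\ell,\eta/(2r))$, and returns the first whose check is silent.

All checks are correct with probability at least $1-\eta/2$. Then (S2) follows from Lemma 2 with $s=1/m$. If $\beta_j\le\ell$, some attempt succeeds with probability at least $1-\eta/2$, which gives (S1). Adding the costs gives the stated bound. $\square$

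## E Performance analysis

**Proof of Theorem 2.**

**Step 1. Budget.** For large $n$, the loop of Stage 1 is entered. Each iteration multiplies $z$ by $2$ or $2^d$. Hence
$$U<K\rho^2w_{j_0}\le2^dU\le2^d .\tag{7}$$
Summing over the iterations, we also get $\sum z\le2$, and $\sum z\log^i(16/(\delta z))\lesssim\log^i(1/\delta)$ for $i=1,2$.

Since $2^{jd}/\ell=nz/(K\rho^2)$, the cost of Stage 1 is
$$\lesssim\frac n{K\rho^2}\Big(\Lambda\log(1/\delta)+(\log\Lambda)^2\log^2(1/\delta)\Big)\lesssim\frac nK .$$
Stage 2 makes at most $1+\log_2\rho$ calls, each of cost $\lesssim n(\log\Lambda)^2\log^2(\Lambda/\delta)/\rho$. Its total cost is $o(n)$. Stage 3 tests $\lesssim n\rho w_{j_0}$ cells, and so costs $\lesssim n\rho^2w_{j_0}/U\lesssim n/K$.

For $K$ large enough, exploration thus uses at most $n/2$ queries. By (7), all classes used have $w_j=o(1)$, so $\hat m^d\le n/2$. All levels used are at least $1/n$.

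Along every run, the error parameters of the calls sum to at most $\delta$. We now work on the event, of probability at least $1-\delta$, that every call meets its guarantee.

**Step 2. What Stage 1 certifies.** We claim that
$$\mathcal E(m_1)\lesssim U,\qquad\beta_i>U\ \text{ for all }i<j_0 .\tag{8}$$
If $m_1$ was never updated, then $U=1$ and the first claim is clear. Otherwise it passed the full test at level $2K_1U$, and $m_1^d/n\le2^dw_{j_0}\lesssim U$.

For the second claim, class $i$ was abandoned at some level $\ell\ge U$. Suppose that $\beta_i\le\ell$. Then Search returned a grid $m$, by (S1). Applying (S2) with the best grid of the class gives $b_m\le K_1\ell$, for a suitable constant $K_1$. The full test was then silent, a contradiction.

**Step 3. The case $\mathcal E^*\ge U$.** If $m_2$ is output, it passed the full test at level $K_2\rho U$, and $m_2^d/n\le2^d\rho w_{j_0}\lesssim U$. Together with (8), this gives $\mathcal E(\hat m)\lesssim\rho U\le\rho\,\mathcal E^*$ for either output.

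**Step 4. The case $\mathcal E^*<U$.** Let $m^*$ minimize $\mathcal E$, and let $j^*$ be its class. By (8), $j^*\ge j_0$. Let $j'\ge j^*$ be the largest index with $w_{j'}\le\mathcal E^*$.

Suppose that $w_{j'}\le\rho w_{j_0}$. The grid $2^{j'-j^*}m^*$ is of class $j'$, so (3) gives
$$\beta_{j'}\le\frac{w_{j'}}{w_{j^*}}\,b_{m^*}\le\rho\,\mathcal E^*\le2^d\rho w_{j'} .$$
By (S1), Stage 2 then returns a grid at class $j'$ or earlier. If instead $w_{j'}>\rho w_{j_0}$, Stage 2 never reaches class $j'$. There are thus two possibilities.

*Stage 2 returns nothing.* Then $\mathcal E^*\ge w_{j'}>\rho w_{j_0}>U/(K\rho)$, by (7). So (8) gives $\mathcal E(m_1)\lesssim\rho\,\mathcal E^*$.

*Stage 2 returns $m_2$, of class $j\le j'$.* We apply (S2) with $m'=m^*$. Since $w_j\le\rho w_{j^*}$,
$$\Delta=(1+2m_2/m^*)^d\,b_{m^*}\lesssim\rho\,\mathcal E^* .$$
Moreover, $\mathcal E^*<U<K\rho^2w_j$. This gives $(m^*/m_2)^d\le K\rho^2$ and $\Delta\lesssim K\rho^2\cdot\rho w_j$. As $\rho^2=o(D)$, both conditions in (S2) hold for large $n$. Hence
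$$b_{m_2}\lesssim\rho w_j+\Delta\lesssim\rho\,\mathcal E^*<\rho U ,$$
with constants independent of $K$ and $K_2$. For a suitable $K_2$, Stage 3 is therefore silent and $\hat m=m_2$. Since $m_2^d/n\le2^d\mathcal E^*$, we again have $\mathcal E(\hat m)\lesssim\rho\,\mathcal E^*$.

In every case $\mathcal E(\hat m)\lesssim\rho\,\mathcal E^*$, and (2) concludes the proof. $\square$

**Proof of Theorem 3(ii).** Let $\tilde f$ be the function obtained by averaging $f$ on each cell of $\mathcal G_{\lfloor n^\tau\rfloor}$. Run Algorithm 1, replacing each exploration query at $x$ by a uniform query in the cell of this grid that contains $x$.

This learner has resolution $\tau$. Its observations have mean $\tilde f(x)$ and variance proxy at most $5/4$. The previous proof thus gives $\mathcal E(\hat m)\lesssim\rho\,\mathcal E^*$ for $\tilde f$, with probability at least $1-\delta$.

Since $\tau\ge1/(2\alpha)$, we have $\|f-\tilde f\|_\infty\lesssim Ln^{-1/2}$. The values of $\sqrt{b_m}$ for $f$ and $\tilde f$ differ by at most this amount, and $\mathcal E(m)\ge1/n$. So the two versions of $\mathcal E(m)$ agree up to a factor depending only on $d$ and $L$, uniformly in $m$. We conclude by (2). $\square$
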